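# A Short Proof of the Minimax Rate for Offline Contextual Bandits under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy learned from logged data is often used on a population other than the one that produced the log. For Hölder rewards, coverage $\zeta$ of the optimal arm, and transfer exponent $\alpha$, Fan, Han, Lv, Xu and Zhou state that the minimax sub-optimality is $(\zeta n)^{-\beta/(2\beta+\alpha+d)}$ up to logarithms, and that a pessimistic Nadaraya–Watson rule attains it. We give a short, self-contained proof of both bounds, in expectation and in probability, with explicit constants. The upper bound is proved at one context and then integrated, so no uniform concentration is needed. The lower bound uses a grid and one random step off it, and needs no packing lemma or information inequality. We also make explicit two conventions of the statement and prove that they are necessary: the penalty must carry the Hölder constant, and the lower bound concerns $\zeta\le 1/2$.

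## 1 Introduction

A log can be uninformative about a decision for two reasons. It may contain few contexts like those met at deployment, and it may rarely contain the right action. Fan et al. [4] measure the first defect by a transfer exponent and the second by the probability of logging the optimal arm. Their main theorem gives the resulting minimax rate, attained by an algorithm that knows neither quantity.

The workshop paper [4] contains no proof of this theorem, and we know of none in print. The closest proved results concern neighboring problems. Kpotufe and Martinet [8] obtain the same exponent in classification. Their lower bound constructs many hypotheses that are far apart in risk and close in Kullback–Leibler divergence. Pathak, Ma and Wainwright [9] treat regression with a fixed bandwidth. Cai, Cai and Li [2] treat bandits, assuming that every arm is explored and that target balls of radius $r$ have mass of order $r^d$. Analyses of data-driven neighborhoods control all neighborhood sizes at once [12], or control the neighbor radii uniformly [13]. These papers also cover features that are absent here, such as margin conditions, target samples and online play.

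For the theorem of [4], much less is needed. Two steps keep our proof short.

1. **A deterministic comparison arm.** The arm that is optimal at $x$ may have no data near $x$. We compare instead with the arm that is optimal on at least half of the source mass of a ball around $x$. This arm is well sampled and nearly optimal at $x$. The analysis then involves only one binomial count and two sample means.
2. **A one-step source distribution.** The hard target is uniform on a grid. The source is obtained by moving most of the mass one random step off the grid. The transfer condition holds at every radius because some step always stays in the ball.

The remaining ingredients are known, and we reprove them where they are used. The pessimism inequality is that of [6, 10]. Choosing a neighborhood by minimizing an error bound appears in [7, 12]. The passage from one context to a high-probability bound follows [3], and the covering estimate follows [5, 9]. In the lower bound, averaging over independent signs is Assouad's idea [1], and we use the Gaussian calculation of [5, Chapter 3]. Diverting source mass to nearby uninformative locations follows [8], and lattice atoms are used in [11].

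## 2 Problem Setup and Assumptions

Let $\mathcal X=[0,1]^d$ carry any $\ell_p$ norm, $1\le p\le\infty$, and write $\mathcal B(x,h)=\{y\in\mathcal X:\|y-x\|\le h\}$. The two arms have mean rewards $f_0,f_1:\mathcal X\to\mathbb R$, and $a^*(x)$ is a measurable choice of an optimal arm. The log consists of $n$ i.i.d. triples $(X_t,a_t,Y_t)$ with
$$X_t\sim P,\qquad a_t\sim\pi_{\rm off}(\cdot\mid X_t),\qquad Y_t=f_{a_t}(X_t)+\varepsilon_t .$$
We call $(X_t,a_t)_{t\le n}$ the *design*. Under a target distribution $Q$, a policy $\pi$ loses
$$\mathrm{SubOpt}(\pi;Q)=\int R_\pi\,dQ,\qquad R_\pi(x)=f_{a^*(x)}(x)-f_{\pi(x)}(x).$$

**Definition 1** (Transfer Exponent [8]). *Write $\kappa(P,Q)\le\alpha$, with constant $C_\alpha>0$, when $P(\mathcal B(x,r))\ge C_\alpha r^\alpha Q(\mathcal B(x,r))$ for all $x\in\operatorname{supp}Q$ and $0<r\le1$.*

**Connection to the Similarity Measure of [9].** The upper bound uses Definition 1 only through the inequality
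$$\int\frac{Q(dx)}{P(\mathcal B(x,h))}\le\frac{(2d)^d}{C_\alpha h^{\alpha+d}},\qquad 0<h\le1. \tag{1}$$
To prove it, partition $\mathcal X$ into $\lceil d/h\rceil^d\le(2d/h)^d$ cubes of diameter at most $h$. If $x\in\operatorname{supp}Q$ lies in the cube $S$, then $S\subseteq\mathcal B(x,h)$, so $P(\mathcal B(x,h))\ge C_\alpha h^\alpha Q(S)$. Each cube therefore contributes at most $1/(C_\alpha h^\alpha)$.

The assumptions are those of [4]. The first is the consequence of their noise model and unconfoundedness condition that we need.

**Assumption 1** (Unconfounded Noise). *Given the design, the $\varepsilon_t$ are independent and satisfy $\mathbb E e^{\lambda\varepsilon_t}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$, where $\sigma>0$.*

**Assumption 2** (Coverage). *For every $x$, $\pi_{\rm off}(a^*(x)\mid x)\ge\zeta>0$.*

**Assumption 3** (Smoothness). *For both arms and all $x,y$, $|f_a(x)-f_a(y)|\le L\|x-y\|^\beta$, where $L>0$ and $0<\beta\le1$.*

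Hölder functions on $\mathcal X$ are bounded. We let $F>0$ bound both $\|f_a\|_\infty$, so that $0\le R_\pi\le2F$. Smoothness also shows that an arm which is optimal nearby is nearly optimal. Indeed, if $b=a^*(y)$ for some $y\in\mathcal B(x,h)$, then
$$f_b(x)\ge f_b(y)-Lh^\beta\ge f_{a^*(x)}(y)-Lh^\beta\ge f_{a^*(x)}(x)-2Lh^\beta. \tag{2}$$

## 3 Main results

We first recall the algorithm and bound its loss at a single context. We then state and prove the theorem.

> **Algorithm 1** (NW-LCB [4]). At each context $x$:
>
> 1. For each arm $a$ and each $h\ge0$, let $N_a(x,h)$ count the indices $t$ with $a_t=a$ and $X_t\in\mathcal B(x,h)$. Let $\widehat f_{a;h}(x)$ be the average of their rewards, or $0$ if there are none.
> 2. Choose $h_{a,x}$ to minimize the width
> $$w_a(x,h)=\begin{cases}Lh^\beta+C\sqrt{\log n/N_a(x,h)},&N_a(x,h)\ge1,\\ \|f_a\|_\infty,&N_a(x,h)=0.\end{cases}$$
> 3. Let $\widehat\pi(x)$ maximize $f_a^{\rm LCB}(x)=\widehat f_{a;h_{a,x}}(x)-w_a(x,h_{a,x})$.

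The minimum in step 2 is attained at $0$ or at one of the distances $\|X_t-x\|$. We allow $h=0$ only to ensure that it is attained. Ties are broken measurably, and in step 2 without looking at the rewards. The proof is unchanged if $F$ replaces $\|f_a\|_\infty$.

**The Hölder Constant in the Penalty.** The width printed in [4] has $h^\beta$ in place of $Lh^\beta$. This is the normalization $L=1$, and it covers all rewards with Hölder constant at most $1$. For larger constants the factor cannot be dropped.

**Example 1** (Failure without the Factor $L$). *Let $L>1$, $d=1$, $Q=\delta_0$ and $P=(\delta_0+\delta_1)/2$. Take noiseless rewards $f_0\equiv(L-1)/2$ and $f_1(x)=Lx^\beta$, and always log an optimal arm. With $h^\beta$ in the width, the sub-optimality equals $(L-1)/2$ with probability tending to one.*

*Proof of Example 1.* Arm 1 is observed only at the point $1$. At $x=0$, its width is $L$ for $h<1$ and $1+o_{\mathbb P}(1)$ for $h=1$. Hence $f_1^{\rm LCB}(0)\to L-1$ in probability, while $f_0^{\rm LCB}(0)\le(L-1)/2$. The wrong arm is chosen. □

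**Pessimism at a Single Context.** Fix $n\ge3$ and $k\ge1$, and run Algorithm 1 with a constant $C\ge\sigma\sqrt{2k}$. The confidence level used in [4] corresponds to $k=2$. Put $A=\max\{4C,\,8F\sqrt k\}$.

**Lemma 1.** *Under Assumptions 1–3, fix $x$ and $h>0$ with $p=P(\mathcal B(x,h))>0$. With probability at least $1-5n^{-k}$,*
$$R_{\widehat\pi}(x)\le4Lh^\beta+A\sqrt{\frac{\log n}{\zeta np}}. \tag{3}$$

*Proof.* If $\zeta np<16k\log n$, the right side exceeds $2F$ and there is nothing to prove. Assume otherwise, and choose an arm $b$ with
$$P\big(\mathcal B(x,h)\cap\{a^*=b\}\big)\ge p/2 .$$
This arm is not random, and it satisfies (2). By Assumption 2, the count $N=N_b(x,h)$ is binomial with mean $\mu\ge\zeta np/2\ge8k\log n$. Thus
$$\mathbb P(N\le\mu/2)\le e^{\mu/2}\,\mathbb Ee^{-N}\le e^{\mu/2-(1-1/e)\mu}\le e^{-\mu/8}\le n^{-k}.$$

Now condition on the design. This fixes both bandwidths $h_{a,x}$, because the widths do not involve the observed rewards. For each arm, we claim that
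$$|\widehat f_{a;h_{a,x}}(x)-f_a(x)|\le w_a(x,h_{a,x}) \tag{4}$$
fails with probability at most $2n^{-k}$. If the selected ball contains no observation of arm $a$, then (4) always holds. Otherwise the bias is at most $Lh_{a,x}^\beta$. By the sub-Gaussian tail bound, the averaged noise exceeds $C\sqrt{\log n/N_a(x,h_{a,x})}$ in absolute value with probability at most $2n^{-C^2/(2\sigma^2)}\le2n^{-k}$. This proves the claim.

So, with probability at least $1-5n^{-k}$, we have $N>\zeta np/4$ and (4) holds for both arms. On this event,
$$f_{\widehat\pi(x)}(x)\ge f^{\rm LCB}_{\widehat\pi(x)}(x)\ge f_b^{\rm LCB}(x)\ge f_b(x)-2w_b(x,h_{b,x}),$$
and the choice of bandwidth gives
$$w_b(x,h_{b,x})\le w_b(x,h)\le Lh^\beta+2C\sqrt{\frac{\log n}{\zeta np}}.$$
Together with (2), these inequalities give (3). □

**The Minimax Rate.** The following is Theorem 1 of [4], with constants and probabilities made explicit.

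**Theorem 1.** *Let $\alpha\ge0$ and $D=2\beta+\alpha+d$.*

*(a) Under Assumptions 1–3 and $\kappa(P,Q)\le\alpha$, Algorithm 1 satisfies*
$$\mathrm{SubOpt}(\widehat\pi;Q)\le\Big(4L+A\sqrt{(2d)^d/C_\alpha}+10F\Big)\Big(\frac{\log n}{\zeta n}\Big)^{\beta/D},$$
*both in expectation and with probability at least $1-n^{1/2-k}$.*

*(b) Let $1/n\le\zeta\le1/2$, $c=\min\{L/2,F,\sigma\}$ and $\rho=\frac{c}{52}(\zeta n)^{-\beta/D}$. For every learning rule $\pi$, possibly randomized, some instance satisfying Assumptions 1–3, $\|f_a\|_\infty\le F$, and $\kappa(P,Q)\le\alpha$ with $C_\alpha=1/(2d)$ has*
$$\mathbb E\,\mathrm{SubOpt}(\pi;Q)\ge2\rho\qquad\text{and}\qquad\mathbb P\big(\mathrm{SubOpt}(\pi;Q)\ge\rho\big)\ge1/13 .$$

*Proof of Theorem 1(a).* Set $h=(\log n/(\zeta n))^{1/D}$, so that $h^\beta\ge n^{-1/2}$. If $h>1$, the bound $R_{\widehat\pi}\le2F$ suffices. Otherwise let $E$ be the random set of points $x\in\operatorname{supp}Q$ at which (3) fails. Integrate (3) outside $E$, using Jensen's inequality and (1), and use $R_{\widehat\pi}\le2F$ on $E$. This gives
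$$\mathrm{SubOpt}(\widehat\pi;Q)\le\Big(4L+A\sqrt{(2d)^d/C_\alpha}\Big)h^\beta+2F\,Q(E).$$
By Fubini's theorem and Lemma 1, $\mathbb E\,Q(E)\le5n^{-k}\le5h^\beta$. By Markov's inequality, $\mathbb P(Q(E)>5h^\beta)\le n^{1/2-k}$. Both claims follow. □

*Proof of Theorem 1(b).* Set $m=\lceil(\zeta n)^{1/D}\rceil$, $h=1/(2m)$ and $\Delta=ch^\beta$. Since $m\le2(\zeta n)^{1/D}$, we have $\Delta\ge13\rho$.

*Contexts.* Let $Q$ be uniform on the grid $G=\{h,3h,\dots,(2m-1)h\}^d$. Let $Q'$ be the law of a point drawn from $Q$ and then moved by a uniformly random one of the $2d$ steps $\pm he_i$. Define
$$P=h^\alpha Q+(1-h^\alpha)Q'.$$
Consider a ball $B=\mathcal B(x,r)$ with $x\in G$ and $r\le1$. If $r\le h$, then $P(B)\ge r^\alpha Q(B)$. If $r>h$, every $z\in G\cap B$ has a step that stays in $B$: any step if $z=x$, and otherwise a step toward $x$ in a coordinate where they differ. Hence $Q'(B)\ge Q(B)/(2d)$, and so $P(B)\ge Q(B)/(2d)$. In both cases Definition 1 holds with $C_\alpha=1/(2d)$.

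*Rewards.* For signs $\theta\in\{\pm1\}^G$, put
$$f_0\equiv0,\qquad f_1(x)=c\sum_{z\in G}\theta_z\,(h-\|x-z\|)_+^\beta .$$
Each bump is $\beta$-Hölder with constant $c\le L/2$, and at most one bump is nonzero at any point. Thus Assumption 3 holds, and $\|f_1\|_\infty=\Delta\le F$. On the grid, $f_1(z)=\theta_z\Delta$. A point of $\operatorname{supp}Q'$ has a coordinate that is an even multiple of $h$, so it is at distance at least $h$ from $G$, and $f_1$ vanishes there.

Use independent $\mathcal N(0,\sigma^2)$ noise, and log arm 1 with probability $\zeta$ at every context. Since $\zeta\le1/2$, each arm has probability at least $\zeta$. Assumptions 1 and 2 follow.

*Testing one sign.* Draw the signs independently and uniformly. They are then independent of the design. Fix $z\in G$, and let $M$ count the observations with $X_t=z$ and $a_t=1$. Then
$$\frac{\Delta^2\,\mathbb EM}{\sigma^2}=\frac{c^2}{\sigma^2}\,\zeta n\,h^{2\beta+\alpha}m^{-d}\le\zeta n\,m^{-D}\le1.$$
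Condition on the design, the other signs and the learner's randomization. The only data that depend on $\theta_z$ are $M$ independent $\mathcal N(\theta_z\Delta,\sigma^2)$ rewards. The Bayes rule for $\theta_z$ takes the sign of their sum. It errs with probability $\Phi(-\Delta\sqrt M/\sigma)$, where $\Phi$ is the standard normal distribution function; this includes the case $M=0$.

Choosing the optimal arm at $z$ amounts to guessing $\theta_z$. The function $u\mapsto\Phi(-\sqrt u)$ is decreasing and convex, since its derivative $-e^{-u/2}/\sqrt{8\pi u}$ is negative and increasing. Jensen's inequality therefore gives
$$\mathbb P\big(\pi(z)\ne a^*(z)\big)\ge\mathbb E\,\Phi\big(-\Delta\sqrt M/\sigma\big)\ge\Phi(-1)>2/13 .$$
Each error costs $\Delta$. Averaging over $z$, we find a fixed $\theta$ for which $\mathbb E\,\mathrm{SubOpt}(\pi;Q)\ge2\Delta/13$. Since $\mathrm{SubOpt}(\pi;Q)\le\Delta$, it is at least $\Delta/13$ with probability at least $1/13$. □

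The value $1/(2d)$ is not essential. For $\alpha>0$, take $h=s/(2m)$ with $s=(2d)^{-1/\alpha}/d$, so that both distributions lie in $[0,s]^d$. For $r\le ds$ we have $r^\alpha\le1/(2d)$, and for $r>ds$ we have $P(B)=1$. Part (b) then holds with $C_\alpha=1$, hence with every smaller constant, and with $s^\beta\rho$ in place of $\rho$.

**The Range of the Coverage Parameter.** Part (a) holds for every $\zeta\in(0,1]$, and the algorithm uses neither $\zeta$ nor $\alpha$. The lower bound is stated in [4] without a range for $\zeta$, but it needs one. As $\zeta n\to0$ the stated rate diverges, whereas the loss is at most $2F$. For fixed $\zeta>1/2$, the logged actions themselves reveal the optimal arm, as observed for bandits without contexts in [10]. In that case the rate can be beaten by a power of $n$.

**Proposition 1.** *Suppose Assumptions 2 and 3 hold with a fixed $\zeta>1/2$, and $\kappa(P,Q)\le\alpha$. Let $h=n^{-1/(\beta+\alpha+d)}$, and let $\widetilde\pi(x)$ be an arm logged most often in $\mathcal B(x,h)$. Then*
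$$\mathbb E\,\mathrm{SubOpt}(\widetilde\pi;Q)\le\Big(2L+\frac{2F(2d)^d}{C_\alpha(2\zeta-1)^2}\Big)n^{-\beta/(\beta+\alpha+d)}=o\big(n^{-\beta/D}\big).$$

*Proof.* Fix $x\in\operatorname{supp}Q$ and put $p=P(\mathcal B(x,h))$. If $a^*$ takes both values on the ball, then $R_{\widetilde\pi}(x)\le2Lh^\beta$ by (2). Otherwise, score each observation $+1$ if it lies in the ball and uses $a^*(x)$, $-1$ if it lies in the ball and uses the other arm, and $0$ if it lies outside. The scores are i.i.d., with mean at least $(2\zeta-1)p$ and variance at most $p$. By Chebyshev's inequality, their sum is nonpositive with probability at most $1/((2\zeta-1)^2np)$. In either case,
$$\mathbb E R_{\widetilde\pi}(x)\le2Lh^\beta+\frac{2F}{(2\zeta-1)^2np}.$$
Integrating with (1) proves the claim. □
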